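# A Sharp Coverage Threshold for Heterogeneous Federated Learning with Arbitrary Adaptive Online Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous Federated Learning (FL), clients with limited resources train pruned copies of a global model. Known guarantees for arbitrary pruning masks reach only a neighborhood of a stationary point of the unpruned objective. We determine how much coverage is needed to remove this residual error. Suppose that the prunable units interact at most $r$ at a time; a one-hidden-layer network with squared loss has $r=2$. Then exact convergence can be guaranteed if and only if every unit is kept by more than a fraction $1-1/r$ of the masks. Above this threshold, we give an algorithm with the dimension-free rate $O(1/\sqrt{NQ})$ of standard FL for $N$ clients and $Q$ rounds. It allows adversarial online masks and arbitrary non-IID data, and its dependence on the distance to the threshold is optimal. For general smooth losses, the residual error is governed by the interactions of order above $r$, with a matching lower bound. Below the threshold, exponentially many rounds can be necessary even when every $r$ units are trained together by a constant fraction of the clients.

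## 1 Introduction

Federated Learning trains one model on data held by many clients, and many of those clients cannot afford the whole model. Methods such as HeteroFL [4] and FedRolex [5] therefore give each client a pruned copy. Zhou, Lan, Venkataramani and Ding [1] asked when such training converges to a solution of standard FL if the masks are arbitrary and change online. They introduced the *minimum coverage index* $\Gamma_{\min}$, the least number of clients that hold any one parameter. For $\Gamma_{\min}\ge1$, they obtained the rate $O(1/\sqrt Q)$ up to a residual term proportional to $\delta^2\|\theta\|^2$, where $\delta$ is the relative norm of the pruned weights. This term does not decrease with $Q$, and later analyses have a similar one. It has remained unclear which condition on coverage allows exact convergence.

The answer depends on how the prunable units interact. When they interact in pairs, the full gradient is a sum over pairs, and a client reports the sum over the pairs that it holds. Arbitrary masks cover different pairs unequally often. Averaging each parameter over its holders does not correct this, and the server never sees the pairs separately. We show that it can still reweight all of them at once, by pruning further at random and aggregating with signed weights. The cost is independent of the model size as long as each unit is held by a majority of the clients.

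The contributions of this paper are as follows.

- We give an algorithm that converges to a stationary point of standard FL under arbitrary adaptive online pruning, whenever the interactions have order $r$ and $\Gamma_{\min}>(1-1/r)N$. For non-IID data the same condition is imposed on each client over time, and no similarity between clients is assumed (Theorem 1).
- For general smooth losses, the residual term is determined by the distance to order $r$. For analytic losses it is exponentially small in $N/(N-\Gamma_{\min})$ (Corollary 1).
- We prove lower bounds for all algorithms. They match the threshold exactly, and they match the rate and the residual term up to constants depending on $r$ (Theorem 2).
- We show that covering all $r$-tuples jointly does not replace the threshold: the number of rounds can be exponential in the coverage deficit (Theorem 3).

## 2 Background

**Standard Federated Learning.** There are $N$ clients with losses $F_1,\dots,F_N$, and the objective is $F=\frac1N\sum_nF_n$. Client $n$ can compute an unbiased estimate $\nabla F_n(\theta,\xi)$ of $\nabla F_n(\theta)$ from a fresh sample $\xi$. Without pruning, $Q$ rounds of minibatch SGD, which is FedAvg [3] with one local step, give $\mathbb E\|\nabla F\|^2=O(1/\sqrt{NQ}+1/Q)$.

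**Model Pruning.** The parameters are divided into a shared block, which may be empty and is never pruned, and $K$ prunable *units*. A unit can be a single weight or the weights attached to a neuron. For a mask $m\in\{0,1\}^K$, the model $\theta\odot m$ has unit $j$ multiplied by $m_j$. A client holding this model estimates the *pruned gradient*
$$g_n(\theta,m)=\nabla F_n(\theta\odot m)\odot m=\nabla_\theta\big[F_n(\theta\odot m)\big].$$

## 3 Related Work

**Convergence with Heterogeneous Local Models.** The closest work is [1] and its later version [2]. Both have the residual term described above. Their non-IID analysis also assumes that the holders of each parameter jointly estimate the global gradient. Masked training with partial gradients is analyzed in [6]. Shulgin and Richtárik [7] exhibit an irreducible bias for subnetwork training on quadratics. The methods in [8, 9] converge for a modified objective defined by the masks, and recent analyses of importance-based masks retain a pruning error [10, 11]. We know of no earlier coverage threshold for exact convergence.

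**Estimation from Partial Views.** For least squares, unbiased gradients can be built from a few coordinates if the learner chooses them at random [12]. Here the masks may be adversarial. The fraction $1-1/r$ is the pigeonhole bound that forces every $r$ units to meet in some mask, and it also governs multiplicative secret sharing [13]. Our task is to attain it online, with noisy gradients and a dimension-free variance.

**Polynomials and Lower Bounds.** Lemma 1 is a form of the classical Bernstein–Walsh inequality (see [17]). Lemma 2 is related to approximate inclusion–exclusion [14] and to the quadratic bound on fractional block sensitivity in terms of degree [15]. Lemma 5 adapts the chain construction of [18] and the noisy oracle of [19]. Theorem 3 combines the parity pseudo-distributions of [20, 21] with the pattern matrix method [22] and a gadget from [23]. It was suggested by the lower bounds for monotone span programs in [24].

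## 4 Our Main Results

### 4.1 FL under Arbitrary Adaptive Online Pruning

In each round, a pruning policy assigns a mask to each client. The policy may depend on the entire past, and the server does not know future masks. A client can train any submodel of the model assigned to it.

Call one client in one round a *slot*. We group the slots into $J$ *streams*, each having a single loss function, and cut each stream into consecutive *windows* of $W$ slots.

- For **IID data**, all $F_n$ equal $F$. There is one stream, ordered by round and then by client. A window is a round, so $J=1$ and $W=N$.
- For **non-IID data**, each client is its own stream. Thus $J=N$, and $W$ is any fixed number of rounds.

The masks have *coverage* $\Gamma$ if, in every window, every unit is kept by at least $\Gamma$ masks. For IID data this means $\Gamma_{\min}\ge\Gamma$. We assume that the integer $\Gamma<W$ is known. For an integer $r\ge1$, put
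$$\alpha=1-\Gamma/W,\qquad \beta=1-r\alpha .$$
Then $\beta>0$ exactly when $\Gamma>(1-1/r)W$. In that case define
$$B=e^{1+\min\{3r,\,100r^2\alpha\}},\qquad \Lambda=\frac{3B}{\beta},\qquad H=W\Big\lceil\frac{\ln (NQ)}{\beta}\Big\rceil,\qquad \eta=1-e^{-1/W}.$$

The algorithm works in *epochs* of $2H$ slots per stream, that is, $h=2HJ/N$ rounds. Let $m_1,\dots,m_{2H}$ be the masks of one stream in one epoch. For a set $A$ of units, write $u^A=\prod_{j\in A}u_j$. Then $U_{a,t}(A)=\sum_{a\le l<t}m_l^A$ counts the masks from $a$ to $t-1$ that keep all of $A$. In slot $t$, we would like to give the interaction $A$ the weight
$$c_t(A)=\frac\eta H\sum_{a=1}^{\min(t,H)}e^{-U_{a,t}(A)/W},$$
which is larger if $A$ has rarely been seen lately. The server realizes these weights by drawing a random pair $(w_t,b_t)\in\mathbb R\times\{0,1\}^K$ with
$$|w_t|\le\Lambda/H,\qquad \mathbb E[w_t\,b_t^A]=c_t(A)\quad\text{for all }|A|\le r. \tag{1}$$
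The main step of the analysis is to construct such a pair (Lemma 3).

> **Algorithm 1: Signed sub-mask aggregation.**
>
> For each epoch $i=0,\dots,I-1$, where $I=\lfloor Q/h\rfloor$:
> 1. In each slot $t$ of each stream, receive $m_t$ from the policy. Draw a fresh pair $(w_t,b_t)$ satisfying (1), and set $m_t'=m_t\odot b_t$.
> 2. Send $\theta_i\odot m'_t$ to the slot's client $n$, which returns $y_t=\nabla F_n(\theta_i\odot m'_t,\xi)\odot m'_t$.
> 3. At the end of the epoch, set $\hat g=\frac1J\sum_{\text{streams}}\sum_tw_ty_t$ and $\theta_{i+1}=\theta_i-\gamma\hat g$.
>
> Output $\hat\theta$, drawn uniformly from $\theta_0,\dots,\theta_{I-1}$.

**Remark 1.** The policy is unrestricted, so it may use fixed, rolling, random or magnitude-based masks. Clients keep no state. They compute an ordinary stochastic gradient of a model no larger than the assigned one.

### 4.2 Notations and Assumptions

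Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Assumption 1 (Smoothness).** Each $F_n$ is $L$-smooth, and $F(\theta_0)-\inf F\le\Delta$.

**Assumption 2 (Interaction Order).** For each $n$ and $\theta$, there is a vector-valued multilinear polynomial $\psi$ of degree at most $r$ such that $\|g_n(\theta,m)-\psi(m)\|\le\varepsilon$ for all $m\in\{0,1\}^K$.

**Assumption 3 (Bounded Gradient).** For all $n$, $\theta$ and $m$, we have $\mathbb E\|\nabla F_n(\theta\odot m,\xi)\|^2\le G$.

Assumptions 1 and 3 are of the kind made in [1]. Assumption 2 replaces the bound on $\delta$, and it always holds with $\varepsilon=\sqrt G$. Theorem 1 uses Assumptions 2 and 3 only at the iterates $\theta_i$.

We say that the loss has *order $r$* if $\varepsilon=0$. This holds whenever $F_n(\theta\odot m)$ has degree at most $r$ in $m$, as in the following cases.

- Quadratic losses have order 2 under weight pruning.
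- The squared loss has order 2 whenever the model's output is a sum of one term per unit. Examples are neuron pruning in a one-hidden-layer network with any smooth activation, pruning of the last hidden layer of a deep network, and rank pruning in matrix factorization.
- A deep linear network with squared loss has order $2p$ when neurons are pruned in $p$ layers.

### 4.3 Convergence Analysis

The proofs are in the Appendix.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that the masks have coverage $\Gamma>(1-1/r)W$. Let $Q\ge\max\{2,h\}$. For IID or non-IID data, and for every adaptive pruning policy, Algorithm 1 with*
$$\gamma=\min\Big\{\frac1{2L},\ \sqrt{\frac{\Delta Nh}{4\Lambda^2LGI}}\Big\}$$
*satisfies*
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le12\Lambda\sqrt{\frac{L\Delta G}{NQ}}+18\Lambda^2\varepsilon^2+\frac{8L\Delta h+\Lambda^2G/N}{Q}.$$

**Remark 2.** For a loss of order $r$, the bound tends to zero however large the pruned weights are. No client needs to hold the full model, and the bound does not involve $K$ or the dimension. For fixed $r$, the leading term is that of standard FL with about $\beta^2N$ clients.

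**Remark 3.** Local steps are allowed. A client may take $T_0$ masked SGD steps of size $\gamma_0$ and return its average stochastic gradient. This reply has second moment at most $G$, and its mean is within $L\gamma_0T_0\sqrt G$ of $g_n(\theta_i,m_t')$. The proof then gives Theorem 1 with $\varepsilon$ increased by this amount.

The next result applies to losses of unbounded order.

**Corollary 1.** *Let the $F_n$ be $C^\infty$ and satisfy Assumptions 1 and 3. Let $\Omega\subset\mathbb C$ be a bounded simply connected domain containing $[0,1]$. Suppose that, at every iterate $\theta$ and for all $n$ and $m$, the map $t\mapsto\nabla F_n(\theta\odot tm)\odot m$ extends holomorphically to $\Omega$ with norm at most $M$. There are constants $c_\Omega,C_\Omega>0$, depending only on $\Omega$, such that for $\alpha\le c_\Omega$ and a suitable $r$, Theorem 1 holds with residual term*
$$18\Lambda^2\varepsilon^2\le C_\Omega M^2\exp\Big(-c_\Omega\frac{W}{W-\Gamma}\Big).$$

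**Remark 4.** By compactness, such $\Omega$ and $M$ exist for deep tanh or GELU networks with cross-entropy loss, when the data and the iterates are bounded. They depend on the network. For this choice of $r$, the factor $\Lambda$ in the vanishing terms is $e^{O(1/\alpha)}$.

For the lower bounds we give the algorithm more power. It knows all masks in advance and uses the $NQ$ slots sequentially. In each slot it may query *any* parameter vector that vanishes on the pruned units, and it receives the entire stochastic gradient. It may be randomized and may output any $\hat\theta$. The hard instances have identical clients, so they apply to both data settings. As usual, their dimension may depend on $Q$.

**Theorem 2.** *Let $G\ge L\Delta$, $r\ge1$ and $1\le\Gamma<W$. There is a periodic mask sequence with coverage $\Gamma$ such that, for every algorithm and every $Q$, some problem satisfying Assumptions 1–3 has the following property.*

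*(a) If $\beta\le0$, then $\mathbb E\|\nabla F(\hat\theta)\|^2\ge cL\Delta/r$, even with $\varepsilon=0$.*

*(b) If $0<\beta\le1/4$, then*
$$\mathbb E\|\nabla F(\hat\theta)\|^2\ge c\min\Big\{\frac{L\Delta}r,\ \frac1\beta\sqrt{\frac{L\Delta G}{NQ}}+\frac{\varepsilon^2}{\beta^2}\Big\}.$$
*For $\varepsilon=0$, this holds for every $\beta>0$.*

**Remark 5.** For fixed $r$ we have $\Lambda=\Theta(1/\beta)$. So in the range of Theorem 2, the first two terms of Theorem 1 are optimal up to constants. The cap of order $L\Delta$ is unavoidable, because $\|\nabla F(\theta_0)\|^2\le2L\Delta$. For $r=1$ the threshold is the condition $\Gamma_{\min}\ge1$ of [1]. For $r=2$ it is $\Gamma_{\min}>N/2$, and the effective number of clients is $(2\Gamma_{\min}-N)^2/N$.

In part (a), some $r$ units never appear together. One might therefore expect the joint coverage of $r$-tuples to be the quantity that matters. The next theorem shows that it does not suffice.

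**Theorem 3.** *Let $G\ge L\Delta$ and $r\ge2$. Suppose that the deficit $d=(1-1/r)W-\Gamma$ is at least $Cr$. There is a periodic mask sequence with coverage $\Gamma$ such that:*

1. *every set of $r$ units is kept together by at least $cd/r$ masks in every window;*
2. *for every algorithm and every $Q$, some problem satisfying Assumptions 1–3 with $\varepsilon=0$ has*
$$\mathbb E\|\nabla F(\hat\theta)\|^2\ge c\min\Big\{\frac{L\Delta}{r^2},\ e^{cd}\sqrt{\frac{L\Delta G}{NQ}}\Big\}.$$

**Remark 6.** Take IID data and $r=2$. Coverage $0.51N$ gives the rate of standard FL up to a constant. Coverage $0.49N$ can require $e^{\Omega(N)}$ rounds for constant accuracy, although every pair of units is shared by $\Omega(N)$ clients. This example has exponentially many units, so it limits dimension-free guarantees such as Theorem 1 and those of [1].

## 5 Conclusion

For losses of order $r$, arbitrary adaptive online pruning is compatible with convergence to a stationary point of standard FL exactly when the coverage exceeds a fraction $1-1/r$. The excess coverage determines the optimal rate.

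The result has some limits. It requires a new rule at the server, and we have not optimized its constants or tested it experimentally. Also, $\varepsilon$ is measured over all masks, so for a general loss and very light pruning, a bound in terms of $\delta$ can be smaller than ours.

## Appendix A: Proof of Theorem 1 and Corollary 1

### A.1 Problem summary and notations

Let $\mathcal P_r$ be the space of complex multilinear polynomials of degree at most $r$ in $K$ variables. The *cost* of a linear functional $\Phi$ on $\mathcal P_r$ is
$$\|\Phi\|_*=\min\Big\{\sum_{b\in\{0,1\}^K}|\mu_b|\ :\ \Phi(\psi)=\sum_b\mu_b\psi(b)\text{ for all }\psi\in\mathcal P_r\Big\}.$$
This is a norm. For $|\omega|<1$, let $\mathbb E_\omega$ denote expectation over $\zeta$ on the unit circle, distributed by the Poisson kernel at $\omega$. Then $\mathbb E_\omega\,g(\zeta)=g(\omega)$ for every polynomial $g$ [16].

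The proof has three steps.

- Lemma 1 bounds the cost of evaluation at a complex point.
- Lemmas 2 and 3 write the weights $c_t$ as averages of such evaluations. This is where the threshold appears.
- Lemma 4 bounds the bias and the variance of $\hat g$.

### A.2 Convergence Analysis

**Lemma 1.** *Let $\rho\ge1$ and $u\in\mathbb C^K$ with $\|u\|_\infty\le\rho$. The functional $\psi\mapsto\psi(u)$ has cost at most $(e^3\rho)^r$.*

*Proof.* For $u\in[0,1]^K$ the cost is at most 1, since $\psi(u)=\mathbb E\psi(b)$ for independent Bernoulli variables $b_j$ with means $u_j$.

If $g$ is a univariate polynomial of degree at most $r$, then $\zeta^rg((\zeta+\zeta^{-1})/2)$ is a polynomial in $\zeta$. Hence
$$g\Big(\frac{\omega+\omega^{-1}}2\Big)=\omega^{-r}\,\mathbb E_\omega[\zeta^rg(\operatorname{Re}\zeta)],\qquad 0<|\omega|<1. \tag{2}$$

Let $u$ be real with $\|u\|_\infty\le\sqrt2$. Take $g(t)=\psi(\frac12\mathbf 1+\frac t4(u-\frac12\mathbf 1))$, whose argument lies in $[0,1]^K$ for $t\in[-1,1]$. Since $\psi(u)=g(4)$, identity (2) with $\omega=4-\sqrt{15}$ bounds the cost by $(4+\sqrt{15})^r$.

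Let $u$ be complex with $\|u\|_\infty\le1$. Take $g(t)=\psi(\operatorname{Re}u+t\operatorname{Im}u)$, whose argument falls under the previous case for $t\in[-1,1]$. Since $\psi(u)=g(\mathrm i)$, identity (2) with $\omega=-\mathrm i(\sqrt2-1)$ bounds the cost by $((1+\sqrt2)(4+\sqrt{15}))^r\le e^{3r}$.

Finally, for $\rho>1$ take $g(t)=\psi(tu/\rho)$ and use $g(\rho)=\rho^r\,\mathbb E_{1/\rho}[\zeta^rg(1/\zeta)]$. ∎

**Lemma 2.** *Let $z,S>0$, and let $m_1,\dots,m_k$ be masks such that each unit is pruned by at most $S$ of them. Put $U(A)=\sum_lm_l^A$, and define a functional on $\mathcal P_r$ by $\Pi(u^A)=e^{-zU(A)}$. Then*
$$\ln\|\Pi\|_*\le3r-\tfrac z2(k-rS), \tag{3}$$
$$\ln\|\Pi\|_*\le-zk+10r\sqrt{zS}+2rzS. \tag{4}$$

*Proof.* Given independent copies $\zeta_1,\dots,\zeta_k$ of a random variable $\zeta$, set $u_j=\prod_{l:\,m_{l,j}=0}\zeta_l$. Then $u^A=\prod_l\zeta_l^{p_l}$, where $p_l$ is the number of units of $A$ pruned by $m_l$. Note that $U(A)$ is the number of indices $l$ with $p_l=0$. If $|\zeta|=R\ge1$, then $\|u\|_\infty\le R^S$.

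*Proof of (3).* Let $R=e^{z/2}$, and let $\zeta/R$ be distributed by the Poisson kernel at $1/R$. Then $\mathbb E\zeta^p=1$ for $p\ge0$, while $\mathbb E\zeta^{-1}=R^{-2}\,\mathbb E\bar\zeta=e^{-z}$. Therefore $\mathbb E\prod_l\zeta_l^{p_l-1}=e^{-zU(A)}$, that is,
$$\Pi(\psi)=\mathbb E\big[(\zeta_1\cdots\zeta_k)^{-1}\psi(u)\big].$$
By Lemma 1, the cost is at most $R^{-k}(e^3R^S)^r$, which is (3).

*Proof of (4).* For $y\in\mathbb C$ define $\Phi_y(u^A)=e^{y(k-U(A))}$, so that $\Pi=e^{-zk}\Phi_z$. If $\mathbb E\zeta^p=e^y$ for all $p\ge1$, then $\Phi_y(\psi)=\mathbb E\psi(u)$. For real $y\le0$, a Bernoulli variable has these moments, so $\|\Phi_y\|_*\le1$.

For complex $y\neq0$, put $R=e^{2|y|}$. On the circle $|\zeta|=R$, take the following density with respect to the uniform law:
$$1+2\operatorname{Re}\frac{e^y}{\zeta-1}\ \ge\ \frac{R^2-1}{|\zeta-1|^2}-\frac{2|e^y-1|}{|\zeta-1|}\ \ge\ \frac{R-1-2(e^{|y|}-1)}{|\zeta-1|}\ \ge\ 0 .$$
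Expanding $1/(\zeta-1)=\sum_{p\ge1}\zeta^{-p}$ shows that it has mass 1 and the required moments. Lemma 1 now gives
$$\|\Phi_y\|_*\le e^{3r+2r|y|S}.$$
This proves (4) when $zS\ge1$.

For $zS<1$, consider the holomorphic map
$$v\mapsto e^{-5r(2v-v^2)}\,\Phi_{v^2/S}$$
on the half-disc $\{|v|\le1,\ \operatorname{Re}v\ge0\}$.

- On the diameter, $v^2\le0$ and $\operatorname{Re}(2v-v^2)\ge0$.
- On the arc, $\|\Phi_{v^2/S}\|_*\le e^{5r}$ and $\operatorname{Re}(2v-v^2)=1+2\operatorname{Re}v\,(1-\operatorname{Re}v)\ge1$.

So the map has norm at most 1 on the boundary. The maximum principle at $v=\sqrt{zS}$ gives $\|\Phi_z\|_*\le e^{10r\sqrt{zS}}$. ∎

**Lemma 3.** *Suppose that the masks have coverage $\Gamma$ with $\beta>0$. The functional $\Pi_{a,t}(u^A)=e^{-U_{a,t}(A)/W}$ satisfies*
$$\|\Pi_{a,t}\|_*\le Be^{-\beta(t-a)/(2W)}.$$
*Moreover, a pair satisfying (1) exists, and its law depends only on $m_1,\dots,m_{t-1}$.*

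*Proof.* Put $k=t-a$ and $x=k/W$. The $k$ slots meet at most $x+2$ windows. So Lemma 2 applies with $z=1/W$ and $zS=\alpha(x+2)$.

By (3), $\ln\|\Pi_{a,t}\|_*\le3r+1-\beta x/2$. If $r\alpha>1/8$, then $3r\le100r^2\alpha$, and the first claim follows. If $r\alpha\le1/8$, we also have
$$10r\sqrt{\alpha(x+2)}\le\frac{x+2}4+100r^2\alpha,\qquad 2r\alpha(x+2)\le\frac{x+2}4 .$$
Then (4) gives $\ln\|\Pi_{a,t}\|_*\le100r^2\alpha+1-x/2$, and the two bounds together prove the first claim.

Since $\eta\le1/W$, the functional $u^A\mapsto c_t(A)$ has cost at most
$$\frac{\eta B}H\sum_{k\ge0}e^{-\beta k/(2W)}\le\frac B{HW}\Big(1+\frac{2W}\beta\Big)\le\frac\Lambda H .$$
Take a representation $(\mu_b)$ of least cost. It can be taken real, because the $c_t(A)$ are real. Draw $b_t$ with probability proportional to $|\mu_b|$, and set $w_t=\operatorname{sign}(\mu_{b_t})\sum_b|\mu_b|$. ∎

The server does not need to compute $(\mu_b)$. Each step above is an explicit average, with the maximum principle read as an average against harmonic measure. It can draw $a$ with probability proportional to $e^{-\beta(t-a)/(2W)}$, sample these averages in turn, and keep the real part of the resulting weight. This produces a pair satisfying (1) with $O(KH)$ arithmetic operations and draws from one-dimensional laws.

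**Lemma 4.** *In epoch $i$, we can write $\hat g=\nabla F(\theta_i)+\mathsf e+Z$. Conditionally on the earlier epochs,*
$$\mathbb EZ=0,\qquad\mathbb E\|Z\|^2\le V:=\frac{4\Lambda^2G}{Nh},$$
*and, almost surely,*
$$\|\mathsf e\|\le e_0:=3\Lambda\varepsilon+\frac\Lambda3\sqrt{\frac G{NQ}}.$$

*Proof.* Order all slots by round and then by client. Let $\bar y_t$ be the mean of $w_ty_t$ given everything that precedes the draw of $(w_t,b_t)$, including $m_t$. Put $Z=\frac1J\sum_{\text{streams}}\sum_t(w_ty_t-\bar y_t)$. Its $2HJ$ terms are martingale differences, whatever the policy does. Hence $\mathbb EZ=0$ and
$$\mathbb E\|Z\|^2\le J^{-2}\cdot2HJ\cdot\Lambda^2G/H^2=V.$$

Fix a stream with loss $F_n$, and let $\psi=\sum_A\psi_Au^A$ be the polynomial from Assumption 2 at $\theta_i$. By (1),
$$\Big\|\bar y_t-\sum_A\psi_A\,c_t(A)\,m_t^A\Big\|\le\frac{\Lambda\varepsilon}H .$$
For every mask sequence we have the identity
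$$\eta\, m_t^A\,e^{-U_{a,t}(A)/W}=e^{-U_{a,t}(A)/W}-e^{-U_{a,t+1}(A)/W}.$$
Summing over $t=a,\dots,2H$ and averaging over $a=1,\dots,H$ gives
$$\sum_{t=1}^{2H}\sum_A\psi_A\,c_t(A)\,m_t^A=\psi(\mathbf 1)-\frac1H\sum_{a=1}^H\Pi_{a,2H+1}(\psi).$$

On $\{0,1\}^K$ we have $\|\psi\|\le\sqrt G+\varepsilon$. By Lemma 3, each $\Pi_{a,2H+1}$ has cost at most $Be^{-\beta H/(2W)}\le B/\sqrt{NQ}$. Also $\|\psi(\mathbf 1)-\nabla F_n(\theta_i)\|\le\varepsilon$. Thus
$$\Big\|\sum_t\bar y_t-\nabla F_n(\theta_i)\Big\|\le2\Lambda\varepsilon+\varepsilon+\frac{B(\sqrt G+\varepsilon)}{\sqrt{NQ}}\le e_0,$$
where we used $1\le B\le\Lambda/3$. Averaging over the streams finishes the proof. ∎

**Proof of Theorem 1.** Put $Y=\nabla F(\theta_i)+\mathsf e$. By smoothness,
$$F(\theta_{i+1})\le F(\theta_i)-\gamma\langle\nabla F(\theta_i),Y+Z\rangle+L\gamma^2(\|Y\|^2+\|Z\|^2).$$
We have $-2\langle\nabla F(\theta_i),Y\rangle=\|\mathsf e\|^2-\|\nabla F(\theta_i)\|^2-\|Y\|^2$ and $L\gamma\le1/2$. So Lemma 4 gives
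$$\mathbb EF(\theta_{i+1})\le\mathbb EF(\theta_i)-\frac\gamma2\mathbb E\|\nabla F(\theta_i)\|^2+\frac\gamma2e_0^2+L\gamma^2V .$$
Sum over $i$, and note that $\gamma=\min\{1/(2L),\sqrt{\Delta/(LVI)}\}$. This yields
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{2\Delta}{\gamma I}+2L\gamma V+e_0^2\le\frac{4L\Delta}I+4\sqrt{\frac{L\Delta V}I}+e_0^2 .$$
Finally, $I\ge Q/(2h)$, so $V/I\le8\Lambda^2G/(NQ)$, and $e_0^2\le18\Lambda^2\varepsilon^2+\Lambda^2G/(NQ)$. ∎

**Proof of Corollary 1.** Let $g_m$ be the holomorphic extension in the statement. Let $\varphi$ be the conformal map from the unit disc onto $\Omega$ with $\varphi(0)=0$ and $\varphi(\varrho)=1$ for some $\varrho\in(0,1)$.

By Cauchy's estimate, the $p$-th Taylor coefficient of $g_m\circ\varphi$ has norm at most $M$. It is a linear combination of $g_m(0),\dots,g_m^{(p)}(0)$, with coefficients independent of $m$. By the chain rule, it is therefore a polynomial in $m$ of degree at most $p+1$. Keeping the terms with $p<r$ in the series at $\varrho$ verifies Assumption 2 with $\varepsilon=M\varrho^r/(1-\varrho)$.

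Put $\kappa=\min\{1,\ln(1/\varrho)\}$. For $\alpha\le\kappa/200$, take $r=\lfloor\kappa/(200\alpha)\rfloor\ge\kappa/(400\alpha)$. Then $\beta\ge1/2$ and $100r^2\alpha\le\kappa r/2$. Hence $\Lambda\varepsilon\le6eM(1-\varrho)^{-1}e^{-\kappa r/2}$, which proves the claim. ∎

## Appendix B: Proof of Theorems 2 and 3

### B.1 A reduction to polynomials

Let $\tau,\nu\in(0,1]$. A real polynomial $\psi\in\mathcal P_r$ is *$(\tau,\nu)$-hidden* from the masks $m_1,\dots,m_W$ if, for all $u\in[0,1]^K$:

- $|\psi(u)|\le1$;
- $|\psi(u)|\le\tau$ whenever $u\le m_t$ for some $t$;
- $\psi(u)\ge1/2$ whenever at most $\nu K$ coordinates of $u$ differ from 1.

**Lemma 5.** *Suppose that such a polynomial exists, that every stream cycles through $m_1,\dots,m_W$, and that $G\ge L\Delta$. For every algorithm, some problem with identical clients satisfies Assumptions 1–3 with $\varepsilon=0$ and has*
$$\mathbb E\|\nabla F(\hat\theta)\|^2\ge c\min\Big\{\nu L\Delta,\ \frac1\tau\sqrt{\frac{L\Delta G}{NQ}}\Big\}. \tag{5}$$
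*If $\tau\le1/4$ and $\varepsilon>0$, some problem with identical clients satisfies Assumptions 1–3 and has*
$$\mathbb E\|\nabla F(\hat\theta)\|^2\ge c\min\{\nu L\Delta,\ \varepsilon^2/\tau^2\}. \tag{6}$$

*Proof.* **The function.** We use three functions on $\mathbb R$.

- $\phi$ is odd, with $\phi'(t)=\min\{1,(2-|t|)_+\}$. Thus $|\phi|\le3/2$.
- $\rho$ is even, with $\rho(0)=0$ and $\rho'(t)=\operatorname{sign}(t)(1-\phi'(t))$.
- $A$ is smooth and nondecreasing, equal to 0 on $(-\infty,1/4]$ and to 1 on $[1/2,\infty)$.

The shared block is $x\in\mathbb R^{T\times D}$, and the units are scalars $a_1,\dots,a_K$. Draw independent uniform signs $v_{k,i}$. Put $s_0=1$ and
$$s_k=\frac1D\sum_{i=1}^Dv_{k,i}\,\phi(\sqrt D\,x_{k,i}),\qquad\Psi(a)=\psi\big(A(a_1/M),\dots,A(a_K/M)\big).$$
Choose $M$ so large that $M\sqrt{\nu K}\ge4$, $\|\nabla\Psi\|\le\tau/(8T)$ and $\|\nabla^2\Psi\|\le1/T$ everywhere. With $E_k=-\Psi(a)A(s_{k-1})(2+s_k)$, define
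$$f(x,a)=\sum_{k=1}^TE_k+\frac1D\sum_{k,i}\rho(\sqrt D\,x_{k,i})+\frac1{\nu K}\sum_j\rho\big(\sqrt{\nu K}(a_j-M)\big).$$

Since $A(0)=0$, the function $m\mapsto f(x,a\odot m)$ has degree at most $r$ on $\{0,1\}^K$. So $f$ has order $r$.

The $s_k$ depend on disjoint blocks of variables, and each is 1-Lipschitz and 1-smooth. The function $\sum_kA(s_{k-1})(2+s_k)$ of $s$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Together with the choice of $M$, this shows that $f$ is $C_0$-smooth for an absolute constant $C_0$, and that $\|\nabla f\|^2\le C(T+1/\nu)$. At the starting point $(0,M\mathbf 1)$ we have $f-\inf f\le7T$.

**A large gradient.** We claim that
$$s_T\le1/4\quad\Longrightarrow\quad\|\nabla f\|^2\ge1/20. \tag{7}$$
Suppose first that more than $\nu K$ of the $a_j$ are below $M/2$. The last sum in $f$ then has a gradient of norm at least 1. The $a$-gradient of $\sum_kE_k$ has norm at most $1/2$, so (7) holds.

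Otherwise $\Psi\ge1/2$. Let $k$ be the first index with $s_k<1/2$, and put $y_i=v_{k,i}\sqrt D\,x_{k,i}$. Since $A(s_{k-1})=1$ and $A'\ge0$, the number $\kappa=-\partial(\sum_lE_l)/\partial s_k$ is at least $1/2$. Whenever $y_i\le1$,
$$-v_{k,i}\sqrt D\,\frac{\partial f}{\partial x_{k,i}}=\kappa\phi'(y_i)+1-\phi'(y_i)\ge\frac12 .$$
If a fraction $q$ of the indices have $y_i\le1$, then $\frac12>s_k\ge(1-q)-\frac32q$. So $q>1/5$, and (7) follows.

**The oracle.** Let $k(x)$ be the largest $k\le T$ with $s_{k-1}>1/4$. Then $\nabla E_k=0$ for all $k>k(x)$. Fix $V\ge1$, and put $p=(\Psi(a)^2+\tau^2)/(2V)\le1$. With $\xi$ uniform on $[0,1]$, the stochastic gradient is
$$\nabla f+\Big(\frac{\mathbb 1[\xi\le p]}p-1\Big)\nabla E_{k(x)}.$$
It is unbiased. Its variance is at most $CV$, because $\|\nabla E_k\|^2\le C(\Psi^2+\tau^2)$. At every allowed query, $|\Psi|\le\tau$, and so $p\le\tau^2/V$. Call a slot *lucky* if $\xi\le\tau^2/V$.

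**Progress requires lucky slots.** Consider a modified run in which each reply is computed with $v_k$ replaced by 0 for all $k>\ell$. Here $\ell$ counts the lucky slots up to and including the current one. Condition on all the $\xi$ and on the algorithm's randomness. In the modified run, a query or output made after $\ell'$ lucky slots depends only on $v_1,\dots,v_{\ell'}$.

By Hoeffding's inequality, for each $k>\ell'$ the true value of $s_k$ at that point exceeds $1/4$ with probability at most $e^{-D/72}$. Take $D$ so large that $(NQ+1)Te^{-D/72}\le1/4$. With probability at least $3/4$, none of these events occurs.

In that case, each query has $k(x)\le\ell'+1$, and $k(x)$ is the same for the true and the modified function. The true reply involves only $v_1,\dots,v_{\ell'}$, together with $v_{\ell'+1}$ if the slot is lucky. By induction, the two runs coincide.

If $NQ\tau^2/V\le T/2$, then Markov's inequality gives fewer than $T$ lucky slots with probability at least $1/2$. So the output has $s_T\le1/4$ with probability at least $1/4$. By (7), some choice of the signs gives $\mathbb E\|\nabla f\|^2\ge1/80$ at the output.

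**Scaling.** Let $F(\theta)=\frac{C_0\lambda^2}Lf\big(\frac{L\theta}{C_0\lambda}\big)$. This function is $L$-smooth, has order $r$, and has gradient $\lambda\nabla f$. For a small absolute constant $c_1$, choose
$$\lambda^2=c_1\min\Big\{\nu L\Delta,\ \frac1{2\tau}\sqrt{\frac{L\Delta G}{NQ}}\Big\},\qquad T=\Big\lfloor\frac{c_1L\Delta}{\lambda^2}\Big\rfloor,\qquad V=\frac{c_1G}{\lambda^2}.$$
Then $T\ge1$ and $V\ge\max\{T,1/\nu\}$. The initial gap is at most $7C_0c_1\Delta\le\Delta$, and the second moment is at most $C\lambda^2V\le G$. Also
$$\frac{NQ\tau^2}V\le\frac{c_1L\Delta}{4\lambda^2}\le\frac T2 .$$
This proves (5).

**The residual term.** Take $T=1$, and replace $\Psi$ by $\tilde\Psi=\Psi\cdot A(|\Psi|/(4\tau))$. Enlarge $M$ so that $\tilde\Psi$ obeys the same derivative bounds as $\Psi$, and call the resulting function $\tilde f$.

Since $|\tilde\Psi-\Psi|\le2\tau$, we have $\|\nabla\tilde f-\nabla f\|\le C\tau$ everywhere. Since $\tau\le1/4$, we have $\tilde\Psi=\Psi$ wherever $\Psi\ge1/2$. Hence (7) holds for $\tilde f$.

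Let the oracle return exact gradients. Both $\tilde\Psi$ and $\nabla\tilde\Psi$ vanish at every allowed query, so the replies do not depend on $v$. For large $D$, the output has $s_1\le1/4$ with probability at least $1/2$. Now scale with $\lambda^2=c_1\min\{\nu L\Delta,\varepsilon^2/\tau^2\}$. Assumptions 1 and 3 hold as before, and Assumption 2 holds because $C\tau\lambda\le\varepsilon$. This proves (6). ∎

### B.2 Proof of Theorem 2

Put $s=W-\Gamma$, so that $\beta=1-rs/W$.

(a) Here $rs\ge W$, so some $r$ sets of size $s$ cover $\{1,\dots,W\}$. Take $K=r$, and prune unit $j$ in the slots of the $j$-th set. Every mask misses a unit. Thus $\psi=u_1\cdots u_r$ is $(\tau,1/(2r))$-hidden for every $\tau\in(0,1]$. Apply (5) with $\tau$ sufficiently small.

(b) Take one unit for each $s$-element set $Z\subset\{1,\dots,W\}$, and let $m_t$ prune $Z$ exactly when $t\in Z$. The coverage is $\Gamma$. Put
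$$\psi(u)=\mathbb E[u_{Z_1}\cdots u_{Z_r}],$$
where $(Z_1,\dots,Z_r)$ is a uniformly random tuple of pairwise disjoint $s$-element sets. Then $0\le\psi\le1$ on $[0,1]^K$.

If $u\le m_t$, then $\psi(u)\le\mathbb P(t\notin Z_1\cup\dots\cup Z_r)=\beta$. Each $Z_i$ is a uniformly random unit, so $\psi(u)\ge1-r\nu$ when at most $\nu K$ coordinates differ from 1. Hence $\psi$ is $(\beta,1/(2r))$-hidden. Use the larger of (5) and (6), or (5) alone when $\varepsilon=0$. ∎

### B.3 Proof of Theorem 3

Let $n$ be the largest multiple of 8 with $4^8n\le d/2$, and put $k=\lfloor2^{-25}n\rfloor-1$. If the constant $C$ in the statement is large enough, then $k\ge cd$.

**An expanding parity system.** For each $i\le n$, pick 8 independent uniform elements of $\{1,\dots,n/8\}$. Let $e_i$ be the set of elements picked an odd number of times. For $S\subset\{1,\dots,n\}$, let $\partial S$ be the symmetric difference of the sets $e_i$ with $i\in S$.

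Suppose that $|S|=q$. If fewer than $2q$ of the $8q$ picks made for $S$ repeat an earlier one of these picks, then at least $4q$ elements are picked exactly once. In that case $|\partial S|\ge4q$. The probability that some $S$ of size $q\le2^{-24}n$ has $2q$ or more repeats is at most
$$\Big(\frac{en}q\Big)^q\,2^{8q}\Big(\frac{64q}n\Big)^{2q}=\Big(\frac{2^{20}e\,q}n\Big)^q\le4^{-q}.$$
These bounds sum to less than 1. So we can fix the $e_i$ such that
$$|\partial S|\ge4|S|\quad\text{whenever }|S|\le2(k+1). \tag{8}$$

Let $X=\mathbb Z_4^{n/8}$. Let $\sigma:\mathbb Z_4\to\{\pm1\}$ equal 1 on $\{0,1\}$ and $-1$ on $\{2,3\}$. For signs $\epsilon_i$, put
$$\chi_i(w)=\epsilon_i\prod_{j\in e_i}\sigma(w_j),\qquad w\in X.$$
There are $2^{n/8}$ patterns $(\sigma(w_j))_j$. For uniformly random signs, each pattern has fewer than $n/4$ indices with $\chi_i=-1$ with probability at most $e^{-n/8}$. So we can fix the signs such that
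$$\text{for every }w\in X,\text{ at least }n/4\text{ indices }i\text{ have }\chi_i(w)=-1. \tag{9}$$

**Fourier estimates.** Use the uniform probability measure on $X$ for norms and Fourier coefficients. Put $\chi_S=\prod_{i\in S}\chi_i$ and $\mu=\sum_{|S|\le k}\chi_S$.

The function $\sigma$ has mean zero, and its nonzero Fourier coefficients have modulus $2^{-1/2}$. Therefore $\hat\chi_S$ is carried by frequencies whose support is exactly $\partial S$, and $|\hat\chi_S|\le2^{-|\partial S|/2}$. By (8), distinct sets $S$ of size at most $k+1$ have distinct sets $\partial S$. Hence
$$\mathbb E\mu=1,\qquad\|\hat\mu\|_\infty=1 .$$
In $\mu_i=\mu(1-\chi_i)/2$, the terms for $S$ and $S\cup\{i\}$ cancel whenever both sets have size at most $k$. This leaves
$$\mu_i=\frac12\sum_{|S|=k,\ i\notin S}(\chi_S-\chi_{S\cup\{i\}}),\qquad\text{so}\qquad\|\hat\mu_i\|_\infty\le4^{-k}.$$
For any function $g$ on $X$, Parseval's identity gives
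$$\big|\mathbb E_{x,y}[u_x\,g(x-y)\,u'_y]\big|\le\|\hat g\|_\infty\|u\|_2\|u'\|_2. \tag{10}$$

**The polynomial.** The units form $r$ groups, each a copy of $X$. For $u=(u^{(1)},\dots,u^{(r)})$, put
$$\psi(u)=\mathbb E_{x,y}\big[u^{(1)}_x\,\mu(x-y)\,u^{(2)}_y\big]\prod_{l=3}^r\mathbb E_xu^{(l)}_x .$$
Then $\psi(\mathbf 1)=1$, and $|\psi|\le1$ on $[0,1]^K$ by (10). Suppose that at most $\nu K$ coordinates of $u$ differ from 1. Changing one group at a time gives
$$|1-\psi(u)|\le\sum_l\|\mathbf 1-u^{(l)}\|_2\le r\sqrt\nu .$$
So we may take $\nu=1/(4r^2)$.

**The masks.** For each $i\le n$ and each $a\in\mathbb Z_4^{e_i}$, define a *special* mask. It keeps:

- the units $x$ of group 1 with $x|_{e_i}=a$;
- the units $y$ of group 2 with $\epsilon_i\prod_{j\in e_i}\sigma(a_j-y_j)=-1$;
- all units of the other groups.

There are at most $4^8n\le d/2$ special masks. Each of the remaining masks in the window prunes one whole group, and the groups take turns.

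Each unit is pruned at most $d/2+W/r+1\le W-\Gamma$ times per window, so the masks have coverage $\Gamma$. A set of $r$ units that misses some group is kept by at least $\lfloor W/(2r)\rfloor$ of the remaining masks. A set with one unit from each group, including $x$ from group 1 and $y$ from group 2, is kept by at least $n/4$ special masks, by (9) applied to $x-y$. Both numbers are at least $cd/r$, which proves the first claim.

If $u$ is supported in a mask that prunes a whole group, then $\psi(u)=0$. If $u$ is supported in the special mask $(i,a)$, then $\chi_i(x-y)=-1$ whenever $u^{(1)}_xu^{(2)}_y\ne0$. We may then replace $\mu$ by $\mu_i$ in $\psi(u)$, and (10) gives $|\psi(u)|\le4^{-k}$. Thus $\psi$ is $(4^{-k},1/(4r^2))$-hidden, and (5) proves the second claim. ∎
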